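\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Storage and learning lines of the Random-Features Hopfield Model without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hopfield network whose patterns are built from hidden random features can retrieve the patterns at low load and the features at high load. Negri, Lauditi, Perugini, Lucibello and Malatesta obtained its zero-temperature phase diagram from two replica-symmetric calculations, with eight and nine order parameters, whose equations they solved numerically. We obtain the same equations from one Gaussian comparison, applied first to the patterns and then to the features. The argument covers both phases at once and is rigorous: it identifies the replica-symmetric energy as a lower bound on the energy of retrieval states. Each transition line then reduces to the extremum of a function of one variable. This proves that the diagram has three regions, that both transitions are discontinuous, and that both asymptotes lie at $0.1379\ldots$
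\end{abstract}

\maketitle

In the Hopfield model \cite{hopfield}, a network of $N$ binary neurons stores patterns as minima of an energy. For independent patterns, the replica-symmetric (RS) theory of Amit, Gutfreund and Sompolinsky \cite{ags} places the capacity at about $0.138N$. Negri \emph{et al.} \cite{negri} extended this theory to patterns drawn from a hidden manifold \cite{goldt}, a setting they called the Random-Features Hopfield Model (RFHM). Their main result is a zero-temperature RS phase diagram with a storage phase, a learning phase in which the hidden features are retrieved, and a region without retrieval in between.

Their derivation combines a Gaussian equivalence with a replica calculation for each of the two phases. Each calculation needs a continuation in the number of replicas, the RS ansatz and a zero-temperature scaling. The same route was later followed for mixtures of features \cite{kalaj}, and we know of no other derivation.

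In this work we replace both calculations by one inequality. The energy is the maximum of a form that is bilinear in the spins and in an auxiliary vector. A comparison of the Chevet--Gordon type \cite{gordon} removes the matrix of patterns from this form. What is left is a bilinear form in the matrix of features, which the same comparison removes. A pattern needs no separate treatment, because its preactivation acts as one more feature, with Gaussian entries.

The closest earlier work is that of Stojnic, who recovered the zero-temperature theory of \cite{ags} from bilinear Gaussian processes at fixed overlap \cite{stojnic24} and then treated noisy copies of archetypes \cite{stojnic26}. For independent patterns, Ali \emph{et al.} \cite{ali} showed that those with small magnetization may be replaced by Gaussian ones. We need such a replacement for patterns with dependent entries. Gaussian equivalence for random features has been proved in supervised learning \cite{goldt2,hulu,ms}. We use none of these results, and give a short proof of the version we need. It combines the interpolation of Nourdin, Peccati and Viens \cite{npv} with Chatterjee's principle that a function of Gaussian variables with small Hessian is nearly Gaussian \cite{chatterjee09}.

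\paragraph*{Model definition.}
Let $F$ be a $D\times N$ matrix of independent uniform signs, whose rows $\bm f_k$ are the \emph{features}. Let $\bm c_1,\dots,\bm c_P$ be independent standard Gaussian vectors in $\mathbb R^D$. With $\sigma=\sign$ acting entrywise, the \emph{patterns} are $\bm\xi_\nu=\sigma(F^{\top}\bm c_\nu/\sqrt D)$, and they form the rows of a matrix $\Xi$. A configuration $\bm s\in\{\pm1\}^N$ has magnetizations $m_\nu=\bm\xi_\nu\cdot\bm s/N$ and $\mu_k=\bm f_k\cdot\bm s/N$. With the Hebbian couplings $J=\Xi^{\top}\Xi/N$, its energy is
\begin{equation}
\cH(\bm s)=-\frac12\sum_{i\ne j}J_{ij}s_is_j=\frac P2-\frac N2\sum_\nu m_\nu^2 .
\label{eq:H}
\end{equation}
We let $N\to\infty$ with $P/N\to\alpha>0$ and $D/N\to\alpha_D>0$, and we write
\[
\alpha_T=\frac{\alpha}{\alpha_D},\qquad a=\kappa_1^2=\frac2\pi,\qquad b=\kappa_*^2=1-a,\qquad \gamma=\kappa_1\sqrt{\alpha_T}.
\]

\paragraph*{Comparison analysis.}
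We describe the retrieved object by a unit vector $\bm e\in\mathbb R^D$, the vector $\bm v=F^{\top}\bm e$, and a scalar $v$ with the limiting law of the entries of $\bm v$. There are two cases.
\begin{itemize}
\item[(F)] The feature $\bm f_1$ is retrieved. Then $\bm e$ is the first basis vector, $\bm v=\bm f_1$, and $v$ is a uniform sign. The variables $m$ and $x_1$ below are set to zero and their equations are dropped.
\item[(P)] The pattern $\bm\xi_1$ is retrieved. Then $\bm e=\bm c_1/|\bm c_1|$, $\bm\xi_1=\sigma(\bm v)$, and $v\sim\cN(0,1)$.
\end{itemize}
Fix any sequence $\epsilon_N\to0$. The set $\cS_N(m,\mu)$ of \emph{retrieval states} consists of the $\bm s$ for which, up to errors of at most $\epsilon_N$, we have $\bm v\cdot\bm s/N=\mu$, we have $m_1=m$ in case (P), and every non-retrieved pattern and feature has zero magnetization. These are the states considered in \cite{negri}. Let $U_N$ be the maximum over $\cS_N(m,\mu)$ of $\frac12\sum m_\nu^2$, summed over the non-retrieved patterns, with $U_N=0$ if the set is empty. By \eqref{eq:H}, the lowest energy per spin of a retrieval state is $(\alpha-m^2)/2-U_N+o(1)$.

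With $z\sim\cN(0,1)$ independent of $v$, set
\begin{equation}
\psi(m,\mu)=\inf_{x_1,x_2}\big\{\E|x_1\sigma(v)+x_2v+z|-x_1m-x_2\mu\big\}.
\label{eq:psi}
\end{equation}
The expectation is smooth in $(x_1,x_2)$, with positive definite Hessian. We work on the open set of $(m,\mu)$ where the infimum is attained. There $\nabla\psi=-(x_1,x_2)$ and
\begin{equation}
(m,\mu,\psi)=\E\big[(\sigma(v),v,z)\;\sigma(x_1\sigma(v)+x_2v+z)\big],\qquad\psi>0 .
\label{eq:legendre}
\end{equation}
For $w=(w_0,w_1,w_2,w_3)\in\mathbb R^4$ of length $\rho$, define
\begin{align}
\Lambda&=\big[b\rho^2+\gamma^2w_2^2+(\kappa_1\rho+\gamma w_3)^2\big]^{1/2},\label{eq:Lambda}\\
\Phi&=-\frac{\rho^2}2+\sqrt\alpha\,(\kappa_*w_0+\kappa_1w_2)+\gamma\mu w_1+\psi\Lambda,
\qquad \cE(m,\mu)=\frac{\alpha-m^2}2-\max_w\Phi .
\label{eq:Phi}
\end{align}

\begin{theorem}\label{thm:main}
In both cases (F) and (P) the following hold.

(i) $\limsup_N\E U_N\le\max_w\Phi$. In this sense $\cE(m,\mu)$ bounds from below the energy per spin of the retrieval states.

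(ii) The stationary points of $\cE$ with positive magnetizations are in one-to-one correspondence with the positive solutions $(m,\mu,\chi,r,d,\rho,\Lambda)$ of
\begin{subequations}\label{eq:sp}
\begin{gather}
(m,\mu,\chi\Lambda)=\E\big[(\sigma(v),v,z)\;\sigma(m\sigma(v)+\gamma^2r\mu v+\Lambda z)\big],\label{eq:sp1}\\
1/r=1-\chi(b+ad),\qquad 1/d=1-\gamma^2r\chi,\label{eq:sp2}\\
\rho^2=r^2(\alpha B+\gamma^2\mu^2)+\rho^2(d-1)^2/\alpha_T,\qquad
\Lambda^2=B\rho^2+a\alpha\gamma^2r^2d^2,\label{eq:sp3}
\end{gather}
\end{subequations}
where $B=b+ad^2$. Up to a change of variables, these are the zero-temperature RS saddle-point equations of \cite{negri} for the retrieval of one feature and of one pattern.
\end{theorem}

The proof is in Appendices \ref{app:get} and \ref{app:bound}. As in \cite{negri}, the \emph{learning phase} and the \emph{storage phase} are the sets of $(\alpha_D,\alpha)$ where \eqref{eq:sp} has a positive solution in case (F) and in case (P), respectively.

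\paragraph*{Feature retrieval.}
In case (F) the equations can be solved for $\alpha$. For $x>0$ put
\begin{equation}
\mu=\erf(x/\sqrt2),\qquad\psi=\kappa_1e^{-x^2/2},\qquad d=\frac{\mu}{\mu-x\psi},\qquad
\alpha_H(x)=\Big(\frac\mu x-\psi\Big)^2 .
\label{eq:aH}
\end{equation}
The equation $\alpha=\alpha_H(x)$ is that of the standard Hopfield model \cite{ags}, whose RS capacity is $\alpha_c=\max\alpha_H=0.1379\ldots$

\begin{theorem}\label{thm:feature}
The solutions in case (F) are given by the $x>0$ such that $\alpha_H(x)>\alpha_D$ and
\begin{equation}
\alpha=L(x):=\alpha_D\left[(d-1)^2+\frac{B\,(\alpha_DB+a\mu^2)}{a^2d^2\,(\alpha_H(x)-\alpha_D)}\right].
\label{eq:L}
\end{equation}
There are none if $\alpha_D\ge\alpha_c$. If $\alpha_D<\alpha_c$, they exist exactly for $\alpha\ge\alpha_L(\alpha_D):=\min L$, and $\mu$ is positive at the threshold. The line $\alpha_L$ is strictly increasing, tends to $0$ as $\alpha_D\to0$, diverges as $\alpha_D\to\alpha_c$, and satisfies $\alpha_L>7\alpha_D$.
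\end{theorem}

This is proved in Appendix \ref{app:feature}. For example, \eqref{eq:L} gives $\alpha_L(0.03)\simeq0.37$.

\paragraph*{Pattern retrieval.}
Case (P) has one more unknown and one more equation. For $x,\zeta>0$ and $v\sim\cN(0,1)$ put
\begin{equation}
\begin{gathered}
t=\kappa_1\erf(x/\sqrt2),\qquad X=x+\zeta t|v|,\\
m=\E\erf(X/\sqrt2),\qquad\psi=\kappa_1\E e^{-X^2/2},\qquad d=1+\zeta\psi,\qquad\mu=td .
\end{gathered}
\label{eq:patpar}
\end{equation}

\begin{theorem}\label{thm:pattern}
For each $x>0$ there is exactly one $\zeta\in(0,\alpha_D^{-1/2})$ such that
\begin{equation}
ad\,(1-\alpha_D\zeta^2)\,(m/x-\psi B)=\zeta B\,(\alpha_DB+a\mu^2).
\label{eq:zeta}
\end{equation}
With this $\zeta$, the solutions in case (P) are given by the $x>0$ such that
\begin{equation}
\alpha=S(x):=\frac{\alpha_D\zeta}{ad}\Big[\frac mx-\psi\,(b+ad)\Big].
\label{eq:S}
\end{equation}
They exist exactly for $0<\alpha\le\alpha_S(\alpha_D):=\max S$, and $m$ is positive at the threshold. Moreover $\alpha_S\to\alpha_c$ as $\alpha_D\to\infty$, and $0<\alpha_S\le\pi^2\alpha_D/2$.
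\end{theorem}

This is proved in Appendix \ref{app:pattern}.

\paragraph*{Learning transition.}
Since $\pi^2/2<7$, the two phases never meet. If we fix $\alpha_D<\alpha_c$ and increase $\alpha$, the pattern solution disappears with a jump at $\alpha_S$. There is then an interval with no retrieval solution, and the feature solution appears with a jump at $\alpha_L$. For $\alpha_D\ge\alpha_c$ only the first transition occurs. This is the phase diagram of \cite{negri}, with the same two lines. We reach it without the positive-temperature equations that serve there as an intermediate step.

These lines are those of the RS theory, and we do not claim that they are the exact thresholds of the dynamics. The negative RS entropy found in \cite{negri} indicates that the lines receive corrections, and that equality should not be expected in Theorem \ref{thm:main}(i). Deep inside the two phases, however, Newman's barrier argument \cite{newman} yields true attractors. Consider the dynamics that aligns one spin at a time with its field $\sum_{j\ne i}J_{ij}s_j$, leaving it unchanged when the field is zero. Call $\bm s^0$ \emph{$\delta$-retrieved} if, for some $\delta'>0$ and with probability tending to one, every trajectory that starts within Hamming distance $\delta'N$ of $\bm s^0$ stops within distance $\delta N$ of it.

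\begin{proposition}\label{prop:barrier}
Let $\delta>0$. For every $\alpha_D$, the pattern $\bm\xi_1$ is $\delta$-retrieved when $\alpha$ is small enough. For every small enough $\alpha_D$, the feature $\bm f_1$ is $\delta$-retrieved when $\alpha$ is large enough.
\end{proposition}

This complement, proved in Appendix \ref{app:barrier}, assumes nothing about the magnetizations. In particular, the network does learn features that it was never shown.

\appendix

\section{Gaussian equivalence and comparison}\label{app:get}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, also for matrices, and $\|\cdot\|$ for the operator norm. Besides net arguments and Bernstein's inequality \cite{vershynin}, we use three general facts about Gaussian vectors.
\begin{itemize}
\item[(G1)] \emph{Sudakov--Fernique} \cite{chatterjee05}. If two Gaussian vectors satisfy $\E X_i=\E Y_i$ and $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max X_i\le\E\max Y_i$.
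\item[(G2)] \emph{Gaussian H\"older} \cite{cdp}. If $V\sim\cN(0,C)$ with $C_{ii}=1$ and $\|C\|\le p$, then $\E\prod_if_i(V_i)\le\prod_i(\E f_i(V_i)^p)^{1/p}$ for measurable $f_i\ge0$.
\item[(G3)] \emph{Covariance and concentration} \cite{hps,blm}. Let $Z,Z'$ be independent standard Gaussian vectors and $Z_u=uZ+\sqrt{1-u^2}Z'$. For smooth Lipschitz $f,g$ we have $\mathrm{Cov}(f(Z),g(Z))=\int_0^1\E\langle\nabla f(Z_u),\nabla g(Z)\rangle\,du$. If $f$ is $1$-Lipschitz, then $\E e^{\lambda(f(Z)-\E f(Z))}\le e^{\lambda^2/2}$ for all $\lambda$.
\end{itemize}

\begin{lemma}\label{lem:get}
Fix $K$ and $\epsilon_N\to0$, and let $n\le KN$. Let the $n\times N$ matrices $V$ and $G$ have independent rows with laws $\cN(0,C)$ and $\cN(0,aC+bI)$, where
\begin{equation}
C_{ii}=1,\qquad\|C\|\le K,\qquad\sum_{i\ne j}|C_{ij}|^3\le N^{3/4}.
\label{eq:C}
\end{equation}
Let $\cT$ be a family of matrices $T=\bm y\bm s^{\top}+\bm y'\bm s'^{\top}$, where $\bm s,\bm s'\in\{\pm1\}^N$ and the vectors $\bm y,\bm y'$ have length at most $K$ and entries at most $\epsilon_N$ in modulus. Then, uniformly in $C$, in $\cT$ and in any bounded family of constants $\lambda_T$,
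\[
\E\sup_{\cT}\big(\langle T,\sigma(V)\rangle+\lambda_T\big)=\E\sup_{\cT}\big(\langle T,G\rangle+\lambda_T\big)+o(N).
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1/2)$. Constants in $O(\cdot)$ depend only on $K$, and those in $O_\tau(\cdot)$ also on $\tau$.

\emph{Smoothing.} If a function $\varphi$ satisfies $\E e^{\lambda\varphi(z)}\le e^{\tau^2\lambda^2/2}$ for all $\lambda$, then (G2) gives, for every matrix $T$,
\begin{equation}
\E e^{\langle T,\varphi(V)\rangle}\le e^{\|C\|\tau^2|T|^2/2}.
\label{eq:subg}
\end{equation}
By a net argument, $\|\varphi(V)\|$ is then at most of order $\tau\sqrt{\|C\|N}$, with high probability and in every $L^q$. The same holds for $\varphi=\sigma$ with $1$ in place of $\tau$.

Let $\sigma_\eta$ be smooth, odd, nondecreasing and equal to $\sigma$ outside $[-\eta,\eta]$. For $\varphi=\sigma-\sigma_\eta$ we have $\E e^{\lambda\varphi(z)}\le1+\eta(\cosh\lambda-1)$. This is at most $e^{\tau^2\lambda^2/2}$ for $|\lambda|\ge2/\tau^2$, and also for the remaining $\lambda$ once $\eta=\eta(\tau)$ is small. Put $X_T=\langle T,\sigma_\eta(V)\rangle$ and $Y_T=\langle T,G\rangle$, which are centered. By \eqref{eq:subg}, passing from $\sigma$ to $\sigma_\eta$ changes the expected supremum and all covariances by $O(\tau N)$. The arcsine law $\E\sigma(V_{\nu i})\sigma(V_{\nu j})=a\arcsin C_{ij}$, the bound $|\arcsin x-x|\le|x|^3$ and \eqref{eq:C} now give
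\begin{equation}
\E X_TX_{T'}=\E Y_TY_{T'}+O(\tau N+N^{3/4}).
\label{eq:cov}
\end{equation}

\emph{Discretization.} Divide $\cT$ into cells on which $\bm s,\bm s'$ are constant and $\bm y,\bm y'$ vary by at most $\tau$. In each cell keep one element whose $\lambda_T$ is within $\tau$ of the supremum over the cell. Both expected suprema change by $O(\tau N)$, and now $\ln|\cT|=O(N\ln(1/\tau))$.

\emph{Interpolation.} Write $V=ZC^{1/2}$ with $Z$ standard Gaussian. As a function of $Z$, the variable $X_T$ has gradient of length $O_\tau(\sqrt N)$. Its Hessian is block diagonal, with blocks $C^{1/2}\,\mathrm{diag}_i\big(T_{\nu i}\sigma_\eta''(V_{\nu i})\big)\,C^{1/2}$, so it has norm $O_\tau(\epsilon_N)$. Hence
\[
\Gamma_{TT'}=\int_0^1\langle\nabla X_T(Z_u),\nabla X_{T'}(Z)\rangle\,du
\]
is an $O_\tau(\epsilon_N\sqrt N)$-Lipschitz function of $(Z,Z')$. By (G3) its mean is $\E X_TX_{T'}$, and
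\begin{equation}
\E\max_{T,T'}|\Gamma_{TT'}-\E X_TX_{T'}|=O_\tau\big(\epsilon_N\sqrt{N\ln(2|\cT|^2)}\big)=O_\tau(\epsilon_NN).
\label{eq:conc}
\end{equation}
Take $Y$ independent of $(Z,Z')$. For smooth $f$ with bounded first and second derivatives, the covariance identity in (G3) gives
\begin{equation}
\frac{d}{d\theta}\E f\big(\sqrt\theta X+\sqrt{1-\theta}\,Y\big)=\frac12\sum_{T,T'}\E\big[(\Gamma_{TT'}-\E Y_TY_{T'})\,\partial_T\partial_{T'}f\big].
\label{eq:interp}
\end{equation}
As in \cite{chatterjee05}, choose $f(x)=\beta^{-1}\ln\sum_Te^{\beta(x_T+\lambda_T)}$. It is within $\beta^{-1}\ln|\cT|$ of the maximum, and $\sum_{T,T'}|\partial_T\partial_{T'}f|\le2\beta$. With $\beta=\tau^{-1/2}$, equations \eqref{eq:cov}--\eqref{eq:interp} show that the two expected suprema differ by $O(N\sqrt\tau\ln(1/\tau))+O_\tau(\epsilon_NN+N^{3/4})$. Divide by $N$, let $N\to\infty$, and then let $\tau\to0$.
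\end{proof}

The same proof gives the finite-dimensional equivalence used in \cite{negri}. Apply \eqref{eq:interp} to $c_{\nu1}$ and to the smoothed variables $\bm\xi_\nu\cdot\bm s/\sqrt N$ for finitely many $\bm s$, with $f$ a complex exponential. Here $\Gamma$ fluctuates by $O_\tau(N^{-1/2})$, so the variables are asymptotically jointly Gaussian. Their covariances are $\bm s^{\top}(aC+bI)\bm s'/N$, and their covariance with $c_{\nu1}$ is $\kappa_1\mu_1/\sqrt{\alpha_D}$, which accounts for the nonzero conditional mean.

\begin{lemma}[Chevet--Gordon]\label{lem:cg}
Let $Z$ be a standard Gaussian matrix and $\bm g,\bm h$ independent standard Gaussian vectors. For any bounded family of triples $(\bm y,\bm u,\lambda)$,
\[
\E\sup\big(\bm y^{\top}Z\bm u+\lambda\big)\le\E\sup\big(|\bm u|\,\bm g\cdot\bm y+|\bm y|\,\bm h\cdot\bm u+\lambda\big).
\]
\end{lemma}

\begin{proof}
The mean square increment of the second process exceeds that of the first by
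\[
(|\bm y||\bm u|-|\bm y'||\bm u'|)^2+2(|\bm y||\bm y'|-\bm y\cdot\bm y')(|\bm u||\bm u'|-\bm u\cdot\bm u')\ge0 .
\]
Apply (G1) to finite subfamilies.
\end{proof}

\section{The energy of retrieval states}\label{app:bound}

We prove Theorem \ref{thm:main}. All the maxima below are bounded by polynomials in norms, divided by $\sqrt N$, of the random matrices and vectors involved, and these have bounded moments. We may therefore discard events of vanishing probability, and errors that vanish in probability uniformly over the variables being maximized.

\subsection{Average over the coefficients}

Condition on $F$ and, in case (P), on $\bm c_1$. The matrix $C=F^{\top}F/D$ satisfies \eqref{eq:C} with high probability for a large constant $K$, because $\E|C_{ij}|^3=O(N^{-3/2})$ for $i\ne j$. The non-retrieved patterns form a matrix $\Xi'=\sigma(V)$ as in Lemma \ref{lem:get}. Let $\cS'\supseteq\cS_N(m,\mu)$ be obtained by dropping the constraints on their magnetizations, so that $\cS'$ is fixed by the conditioning.

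For $\bm s\in\cS_N(m,\mu)$, the vector $\bm y=\Xi'\bm s/N$ has entries at most $\epsilon_N$ and, with high probability, length at most $K$. If $\cS'$ is not empty, it follows that
\[
U_N\le\max\big\{\bm y^{\top}\Xi'\bm s/N-|\bm y|^2/2\;:\;\bm s\in\cS',\ |\bm y|\le K,\ \max_\nu|y_\nu|\le\epsilon_N\big\}.
\]
Lemma \ref{lem:get} replaces $\Xi'$ by $Z\Theta$, where $Z$ is standard Gaussian and $\Theta$ stacks $\kappa_1F/\sqrt D$ on top of $\kappa_*I$. Apply Lemma \ref{lem:cg} with $\bm u=\Theta\bm s$, and put $\rho=|\bm y|$. The Gaussian vector paired with $\bm y$ has length $(1+o(1))\sqrt{\alpha N}$. By Cauchy--Schwarz, it remains to bound the expected maximum, over $\bm s\in\cS'$ and $0\le\rho\le K$, of
\[
\rho\sqrt{b\alpha+\gamma^2|F\bm s/N|^2}+\frac\rho N\Big(\frac{\kappa_1}{\sqrt D}\,\bm g^{\top}F\bm s+\kappa_*\bm h\cdot\bm s\Big)-\frac{\rho^2}2,
\]
where $\bm g\in\mathbb R^D$ and $\bm h\in\mathbb R^N$ are standard Gaussian. Let $(w_0,\bm\omega)\in\mathbb R\times\mathbb R^D$ be the vector of length $\rho$ in the direction of $(\kappa_*\sqrt\alpha,\gamma F\bm s/N)$. The last expression becomes
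\begin{equation}
\kappa_*\sqrt\alpha\,w_0-\frac{\rho^2}2+\frac{\bm u^{\top}F\bm s+\kappa_*\rho\,\bm h\cdot\bm s}N,
\qquad\text{now with}\quad\bm u=\gamma\bm\omega+\frac{\kappa_1\rho}{\sqrt D}\,\bm g .
\label{eq:stage1}
\end{equation}
Since $\bm s\in\cS'$, the vector $(w_0,\bm\omega)$ lies in the deterministic set $\Omega$ defined by $\rho\le K$ and $|\omega_k|\le K\gamma\epsilon_N/\sqrt{b\alpha}$ for every non-retrieved feature $k$.

\subsection{Average over the features}

We first remove the constraint $\bm s\in\cS'$, which depends on $F$. Let $\Pi=I-\bm e\bm e^{\top}$ and $\ell=(b\rho^2+|\Pi\bm u|^2)^{1/2}$. On $\cS'$ we may replace $\bm u^{\top}F\bm s/N$ in \eqref{eq:stage1} by $\mu\,\bm u\cdot\bm e+(\Pi\bm u)^{\top}F\bm s/N$. Fix $x_1$, $x_2$ and $R>0$, and add the term
\[
\ell\,\Big[x_1\Big(\frac{\bm s\cdot\bm s'}N-m\Big)+x_2\Big(\frac{\bm v\cdot\bm s}N-\mu\Big)+R\Big(\frac{\bm v\cdot\bm s'}N-\E|v|\Big)\Big].
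\]
This term is $o(1)$ for $\bm s\in\cS'$ and $\bm s'=\sigma(\bm v)$. Indeed, in case (P) we have $\max_k|e_k|\to0$, so given $\bm c_1$ the $v_i$ are i.i.d., of unit variance and asymptotically normal. We thus get an upper bound by maximizing freely over $\bm s,\bm s'\in\{\pm1\}^N$ and $(w_0,\bm\omega)\in\Omega$. This maximum is nonnegative, as $\rho=0$ is allowed, so it also covers the case of empty $\cS'$.

Given $\bm g$, $\bm h$ and $\bm e$, the matrix $F$ now enters only through $\langle T,F\rangle/N$, where
\[
T=(\Pi\bm u+\ell x_2\bm e)\,\bm s^{\top}+\ell R\,\bm e\,\bm s'^{\top}.
\]
The two coefficient vectors have bounded length, and their entries at the non-retrieved features are $O(\epsilon_N+N^{-1/2}\ln N)$ with high probability. Uniform signs are signs of independent Gaussians. So Lemma \ref{lem:get} with $C=I$ replaces the non-retrieved rows of $F$ by standard Gaussian ones; in case (F) we condition on $\bm f_1$ to do so. After this replacement the entries of $\bm v=F^{\top}\bm e$ are independent copies of $v$, and $\Pi F$ is distributed as $\Pi Z$, independently of $\bm v$. Lemma \ref{lem:cg} then replaces $(\Pi\bm u)^{\top}F\bm s$ by $\sqrt N\bm g'\cdot\Pi\bm u+|\Pi\bm u|\,\bm h'\cdot\bm s$, with new standard Gaussian vectors $\bm g',\bm h'$.

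The spins have now decoupled. For fixed values of the two numbers $\rho$ and $|\Pi\bm u|$, the noise $\kappa_*\rho h_i+|\Pi\bm u|h'_i$ at site $i$ has the law of $\ell z$. The law of large numbers holds uniformly for bounded values of these numbers, by Lipschitz continuity. So the noise and the added term, maximized over $\bm s$ and $\bm s'$, contribute $\ell\psi_{x,R}+o(1)$, where
\[
\psi_{x,R}=\E\max_{s,s'=\pm1}\big[(x_1s'+x_2v+z)s+R(vs'-|v|)\big]-x_1m-x_2\mu .
\]
As $R\to\infty$ this decreases to the quantity in braces in \eqref{eq:psi}. Hence $\psi_{x,R}$ can be made arbitrarily close to $\psi$, and
\[
\E U_N\le\E\max_\Omega\Big\{\kappa_*\sqrt\alpha\,w_0-\frac{\rho^2}2+\mu\,\bm u\cdot\bm e+\frac{\bm g'\cdot\Pi\bm u}{\sqrt N}+\psi\ell\Big\}+o(1).
\]

Finally, the vectors $\bm e$, $\bm e'=\Pi\bm g'/|\Pi\bm g'|$ and $\bm g/\sqrt D$ are asymptotically orthonormal. Let $w_1=\bm\omega\cdot\bm e$ and $w_2=\bm\omega\cdot\bm e'$, and let $w_3$ be the length of the remaining part of $\bm\omega$, so that $|w|=\rho$. Up to $o(1)$,
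\[
\bm u\cdot\bm e=\gamma w_1,\qquad
\frac{\bm g'\cdot\Pi\bm u}{\sqrt N}=\sqrt{\alpha_D}\,\gamma w_2=\kappa_1\sqrt\alpha\,w_2,\qquad
|\Pi\bm u|^2\le\gamma^2w_2^2+(\gamma w_3+\kappa_1\rho)^2 .
\]
Thus $\ell\le\Lambda+o(1)$, and the quantity being maximized is at most $\Phi+o(1)$. This proves (i).

\subsection{Saddle-point equations}

Let $\mu>0$. Changing a negative $w_j$ to $|w_j|$ increases $\Phi$. Also $\Phi>0$ for small positive $w$, and $\partial_j\Phi>0$ at any nonzero $w\ge0$ with $w_j=0$. So every maximizer has positive coordinates. On the positive orthant $\Phi$ is strictly concave in the variables $W_j=w_j^2$, because
\[
\Lambda^2=\sum_jW_j+\gamma^2(W_2+W_3)+2\kappa_1\gamma\Big(W_3\sum_jW_j\Big)^{1/2}
\]
is concave and strictly increasing in $W_3$. The maximizer is therefore unique, and it is the only positive stationary point. By the envelope theorem, $\cE$ is stationary exactly when, at this point,
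\begin{equation}
m=x_1\Lambda,\qquad\gamma w_1=x_2\Lambda .
\label{eq:env}
\end{equation}

Put $\chi=\psi/\Lambda$, $d=1+\gamma w_3/(\kappa_1\rho)$ and $1/r=1-\chi(b+ad)$. The equations $\partial_j\Phi=0$ read
\[
\frac{w_0}r=\kappa_*\sqrt\alpha,\qquad\frac{w_1}r=\gamma\mu,\qquad
\frac{w_2}r=\kappa_1\sqrt\alpha+\chi\gamma^2w_2,\qquad\frac{w_3}r=\chi\gamma\kappa_1\rho d .
\]
The first shows that $r>0$, and the last is equivalent to $1/d=1-\gamma^2r\chi$. Hence
\begin{equation}
w=\big(r\kappa_*\sqrt\alpha,\;r\gamma\mu,\;r\kappa_1\sqrt\alpha\,d,\;\rho(d-1)/\sqrt{\alpha_T}\big).
\label{eq:w}
\end{equation}
Inserting this in $\rho=|w|$ and in \eqref{eq:Lambda} gives \eqref{eq:sp3}, while \eqref{eq:legendre} and \eqref{eq:env} give \eqref{eq:sp1}. Conversely, a positive solution of \eqref{eq:sp} defines a positive stationary point through \eqref{eq:w}.

It remains to compare with \cite{negri}. In the notation of that paper, six of the zero-temperature equations for a feature are
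\begin{equation}
\begin{gathered}
\delta\hat p=ar,\qquad\delta p=d\,\delta q,\qquad\delta\hat p_{\rm d}=ar^2(b+ap_{\rm d}),\qquad\hat\mu=\alpha_T\,\delta\hat p\,\mu,\\
p_{\rm d}=\mu^2/\alpha_D+d^2(1+\alpha_T\,\delta q^2\,\delta\hat p_{\rm d}),\qquad
\hat q=br^2(b+ap_{\rm d})+d^2(\delta\hat p_{\rm d}+\alpha_T\,\delta\hat p^2).
\end{gathered}
\label{eq:source}
\end{equation}
Here we have abbreviated $1/r=1-a\,\delta p-b\,\delta q$ and $1/d=1-\alpha_T\,\delta q\,\delta\hat p$. Both are positive on the domain of the RS free energy, which contains their logarithms, and $p_{\rm d}\ge0$ is a mean square. Set
\[
\delta q=\chi,\qquad b+ap_{\rm d}=\frac{\rho^2}{\alpha r^2},\qquad\alpha\hat q=\Lambda^2 .
\]
The first line of \eqref{eq:source} turns the two abbreviations into \eqref{eq:sp2}, and the second line becomes \eqref{eq:sp3}. The other two equations are $\mu=\erf(x_2/\sqrt2)$ and $\Lambda\,\delta q=\kappa_1e^{-x_2^2/2}$ with $x_2=\hat\mu/\Lambda$, which is \eqref{eq:sp1}.

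The equations for a pattern contain two parameters $t,\hat t$. Six of them become \eqref{eq:source} on writing $\mu=td$ and $\hat\mu=\hat t$, and renaming $\hat q-\hat t^2/\alpha$ as $\hat q$. Those for $m$ and $\delta q$ are the first and third components of \eqref{eq:sp1}. The last one is $t=\kappa_1\erf(x_1/\sqrt2)$ with $x_1=m/\Lambda$. For Gaussian $v$, integration by parts gives
\begin{equation}
\E\big[v\,\sigma(x_1\sigma(v)+x_2v+z)\big]=\kappa_1\erf(x_1/\sqrt2)+x_2\psi .
\label{eq:ibp}
\end{equation}
Since $x_2\psi=\hat\mu\chi=\mu-t$, that last equation is the second component of \eqref{eq:sp1}. This proves (ii).\qed

\section{Retrieval of one feature}\label{app:feature}

\subsection{Eliminating the order parameters}

This step applies to both cases. Take as unknowns $x_1=m/\Lambda$ and $x_2=\gamma^2r\mu/\Lambda$, which determine $m,\mu,\psi$ by \eqref{eq:legendre}. Since $\gamma^2r\chi=x_2\psi/\mu$, equations \eqref{eq:sp2} become
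\begin{equation}
d=\frac{\mu}{\mu-x_2\psi},\qquad\gamma^2r=a\alpha_T+\Big(1-\frac1d\Big)(b+ad).
\label{eq:dr}
\end{equation}
For positive unknowns these always give $d>1$ and $r>0$. In case (F) this follows from $\erf(x/\sqrt2)>\kappa_1xe^{-x^2/2}$, and in case (P) from \eqref{eq:ibp}. The first equation in \eqref{eq:sp3} gives $\rho^2=r^2\alpha_T^2(\alpha_DB+a\mu^2)/\Delta$, where $\Delta=\alpha_T-(d-1)^2$. The second then reads
\begin{equation}
a^2\Delta\Big(\frac{\mu^2}{x_2^2}-\alpha_Dd^2\Big)=B(\alpha_DB+a\mu^2),\qquad\Delta>0 .
\label{eq:master}
\end{equation}
All steps can be reversed. So \eqref{eq:sp} is equivalent to \eqref{eq:master}, together with $m=x_1\gamma^2r\mu/x_2$ in case (P). Dropping the terms with $\alpha_D$ in \eqref{eq:master}, we also get
\begin{equation}
\alpha_T\ge(d-1)^2+x_2^2\,(d^2+b/a).
\label{eq:lower}
\end{equation}

\subsection{The learning line}

In case (F) put $x=x_2$. Then $\mu$, $\psi$ and $d$ are as in \eqref{eq:aH}, and $\mu^2/x^2=d^2\alpha_H(x)$. So \eqref{eq:master} says that $\alpha_H(x)>\alpha_D$ and $\alpha=L(x)$.

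The function $\alpha_H$ is continuous and vanishes at $0$ and at $\infty$. The open set $\{\alpha_H>\alpha_D\}$ is therefore nonempty exactly when $\alpha_D<\alpha_c$, and its closure is compact in $(0,\infty)$. The function $L$ diverges at its boundary, so the range of $L$ is $[\min L,\infty)$ and the minimum is attained at a point where $\mu>0$.

When $\alpha_D$ grows, $L$ increases strictly and its domain shrinks, so $\alpha_L$ increases strictly. Fixing $x$ shows that $\alpha_L\to0$ as $\alpha_D\to0$. Since $B\ge ad$, we have $\alpha_L\ge\alpha_D^2/(\alpha_c-\alpha_D)$, which diverges at $\alpha_c$.

For the last bound, expand $\mu/(x\psi)=\sum_{j\ge0}x^{2j}/(2j+1)!!$. For $x^2<5$ this gives
\[
\frac1{d-1}=\frac{\mu}{x\psi}-1\le\frac{x^2/3}{1-x^2/5},
\]
that is, $d\ge2/5+3/x^2$. The same bound is trivial for $x^2\ge5$. As $b/a>1/2$, equation \eqref{eq:lower} yields $\alpha_T\ge(2x/5+3/x)^2+x^2/2\ge2.4+6\sqrt{0.66}>7$. This proves Theorem \ref{thm:feature}.\qed

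\section{Retrieval of one pattern}\label{app:pattern}

\subsection{The storage line}

In case (P) put $x=x_1$ and $x_2=\zeta t$. By \eqref{eq:legendre}, \eqref{eq:ibp} and \eqref{eq:dr}, the quantities $m,\psi,d,\mu$ are those of \eqref{eq:patpar}, and also $\mu=\E|v|\erf(X/\sqrt2)$. The extra equation is $\gamma^2r=\zeta m/(xd)$, which by \eqref{eq:dr} is \eqref{eq:S}. It gives $\Delta=\zeta(m/x-\psi B)/(ad)$. Then \eqref{eq:master} becomes \eqref{eq:zeta} with $\alpha_D\zeta^2<1$.

As functions of $|v|$, $\erf(X/\sqrt2)$ increases and $\erf(X/\sqrt2)/|v|$ decreases. Chebyshev's association inequality, under the law of $|v|$ and under that law weighted by $|v|$, gives
\begin{equation}
\kappa_1m\le\mu\le m/\kappa_1 .
\label{eq:cheb}
\end{equation}

To see that $\zeta$ is unique, set $A=\psi+x_2\mu$ and rewrite \eqref{eq:zeta} as
\begin{equation}
\frac tx\,\frac dB=\frac{\mu A}m+\frac\zeta m\,\frac{\alpha_D\mu}{1-\alpha_D\zeta^2}\Big(\frac B{ad}+\zeta x_2\mu\Big).
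\label{eq:mono}
\end{equation}
Fix $x$, and let primes denote derivatives in $x_2$. With $\varrho=\kappa_1e^{-X^2/2}$ we have $\psi=\E\varrho$, $m'=\E|v|\varrho$ and $\mu'=\E v^2\varrho$. So $\mu$ and $d=\mu/t$ increase. So does $B/d=b/d+ad$, because $a>b$, and so does $\zeta/m$, because $m$ is concave and positive. We claim that $\mu A/m$ is nondecreasing too. We have
\[
m^2(\mu A/m)'=\mu\,(A'm-x_2\mu m')+(Am\mu'-\mu\psi m'),\qquad A'=\mu-xm',
\]
and we show that both brackets are nonnegative. By Cauchy--Schwarz, $c:=xx_2(\psi\mu'-m'^2)\ge0$.

From $\erf(X/\sqrt2)\ge X\varrho$ we get $A'\ge x_2\mu'\ge0$ and $m-x_2m'\ge x\psi$. The first bracket equals $A'(m-x_2m')-xx_2m'^2$, so it is at least $c$.

For the second, let $\psi_0=\kappa_1e^{-x^2/2}$. This is the value of $A$ at $x_2=0$, so $A\ge\psi_0$. Integration by parts in $|v|$ gives
\[
\kappa_1\psi_0=(1+x_2^2)m'+xx_2\psi,\qquad\psi=(1+x_2^2)\mu'+xx_2m',
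\]
whence $\kappa_1\psi_0\mu'-\psi m'=c$. By \eqref{eq:cheb}, $Am\ge\kappa_1\psi_0\mu$, so the second bracket is at least $\mu c$.

The right side of \eqref{eq:mono} minus the left side is thus strictly increasing in $\zeta$. It equals $-\kappa_1\sqrt{\alpha_H(x)}<0$ at $\zeta=0$, and it diverges as $\zeta\to\alpha_D^{-1/2}$. So it has exactly one zero, which is continuous in $x$.

It follows that $S$ is continuous, and it is positive because $\Delta>0$. As $x\to\infty$ we have $S\le\sqrt{\alpha_D}/(ax)\to0$. As $x\to0$, both $m/x$ and $\psi(b+ad)$ equal $\kappa_1(1+a\kappa_1\zeta)+o(1)$, so again $S\to0$. The range of $S$ is therefore $(0,\max S]$, and $m\ge\erf(x/\sqrt2)>0$ at a maximizer.

\subsection{Limit $\alpha_D\to\infty$}

The following estimates are uniform in $x$. We have $\zeta\le\alpha_D^{-1/2}\to0$, and $d$ and $B$ equal $1+O(\zeta)$. Since $t\le\min(ax,1)$, both $m/x-\psi B$ and $m/x-\psi(b+ad)$ equal $\sqrt{\alpha_H(x)}+O(\zeta)$. Equation \eqref{eq:zeta} shows first that $\alpha_D\zeta$ is bounded, so that $\alpha_D\zeta^2\to0$, and then that $\alpha_D\zeta\to a\sqrt{\alpha_H(x)}$. Hence $S\to\alpha_H$ uniformly, and $\alpha_S\to\alpha_c$.

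\subsection{Linear bound on the capacity}

From $\erf(X/\sqrt2)\ge1-e^{-X^2/2}$ and \eqref{eq:cheb} we get $\mu+\psi\ge\kappa_1$. So \eqref{eq:lower} gives $\alpha_T\ge\zeta^2(\psi^2+\mu^2)\ge a\zeta^2/2$. On the other hand, \eqref{eq:S}, $t\le ax$ and \eqref{eq:cheb} give $\alpha_T\le\zeta mt/(ax\mu)\le\zeta/\kappa_1$. Therefore $\alpha_T^2\le\zeta^2/a\le2\alpha_T/a^2$, that is, $\alpha_T\le\pi^2/2$. This completes the proof of Theorem \ref{thm:pattern}.\qed

\section{Energy barriers}\label{app:barrier}

We prove Proposition \ref{prop:barrier}, in which we are free to decrease $\delta$. Fix $\bm s^0$. Let $M$ be an $n\times N$ matrix, with $n/N\to\vartheta>0$, whose rows are independent and satisfy $\E e^{M_\nu\cdot\bm u}\le e^{p|\bm u|^2/2}$ for all $\bm u$. Then $\E\exp(|M\bm u|^2/(4p|\bm u|^2))\le2^{n/2}$, so
\[
\mathbb P\big(|M\bm u|^2>4p|\bm u|^2(n+\lambda)\big)\le2^{n/2}e^{-n-\lambda}.
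\]
Apply this to $\bm u=\bm s^0$ with $\lambda=0$. Apply it also, with $\lambda=N\delta\ln(e/\delta)$, to $\bm u=\bm s-\bm s^0$ for the at most $e^\lambda$ points $\bm s$ of the Hamming sphere of radius $\lfloor\delta N\rfloor$ around $\bm s^0$. With high probability, on the whole sphere,
\[
|M\bm s|/N\le2\sqrt{p\vartheta}+4\sqrt{p\delta\,(\vartheta+\delta\ln(e/\delta))}+o(1).
\]
Choose $\delta\le1/4$ with $16p\delta\ln(e/\delta)<1$. For small $\vartheta$ the right side is below $\sqrt\delta$. The form $Q(\bm s)=(\bm s^0\cdot\bm s)^2+|M\bm s|^2$ then satisfies $Q(\bm s)\le Q(\bm s^0)-\delta N^2$ on the sphere.

For the pattern, condition on $F$ and $\bm c_1$, and take $\bm s^0=\bm\xi_1$, $M=\Xi'$ and $\vartheta=\alpha$. By \eqref{eq:subg} we can take $p=K$, the bound on $\|C\|$ in \eqref{eq:C}, which depends only on $\alpha_D$. Here $Q(\bm s)=|\Xi\bm s|^2$.

For the feature, take $\bm s^0=\bm f_1$ and let $M$ consist of the other features, so that $p=1$, $\vartheta=\alpha_D$ and $Q(\bm s)=|F\bm s|^2$. Given $F$, the variables $(\bm\xi_\nu\cdot\bm s)^2/N$ are independent and subexponential with scale $O(K)$. By the arcsine law and \eqref{eq:C}, their mean is $b+aQ(\bm s)/(ND)+o(1)$, uniformly in $\bm s$. For $\alpha\ge1$, Bernstein's inequality and a union bound over the $2^N$ configurations show that $|\Xi\bm s|^2/(PN)$ is uniformly within $O(K/\sqrt\alpha)$ of this mean. The gap $a\delta/\alpha_D$ between the means at $\bm s^0$ and on the sphere therefore survives for large $\alpha$.

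In both cases, with high probability, $\cH\ge\cH(\bm s^0)+cN$ on the sphere for some $c>0$. Within distance $\delta'N$ of $\bm s^0$ we have $\cH\le\cH(\bm s^0)+2\sqrt{\delta'}\,\|\Xi\|^2$, and $\|\Xi\|^2=O(N)$. So for small $\delta'$ such a starting point lies below the barrier. Each flip changes one spin and strictly lowers the energy. The trajectory therefore never reaches the sphere, and it stops at a fixed point inside it.\qed

\end{document}
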